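\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{as}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lE}{\underline{E}}
\newcommand{\bk}{\mathbf{k}}

\begin{document}

\title{A Folk Theorem for Knight--Walras Equilibria\\ under Volatility Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sublinear prices when maxmin agents know only that the volatility of a Brownian state variable lies in a band. Agents optimize ex ante, have smooth utilities and continuous endowments, and any two of them can gain from trade. Endowments, prices and allocations are bounded and bounded away from zero. However narrow the band, Knight--Walras equilibria with exact market clearing exist and obey a folk theorem. Every continuous price--allocation pair that clears markets, balances budgets and is strictly individually rational agrees with an equilibrium on any prescribed smaller band. So does every continuous state price outside a finite--dimensional space. Arrow--Debreu equilibrium is thus not robust to volatility uncertainty. In contrast, when priors merge in total variation, all limits of equilibrium allocations are Arrow--Debreu. For Lipschitz Markovian endowments and relative risk aversion at most one, we determine the limit of the set of equilibrium utilities as the band shrinks. It is convex, has full dimension, and contains both autarky and the Arrow--Debreu outcome.
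\end{abstract}

\medskip
{\footnotesize\noindent{\it Key words and phrases:} Volatility Uncertainty, Sublinear Prices, Radner Equilibrium, Indeterminacy\\
{\it JEL subject classification:} D51, D52, D81, G12}

\newpage

\section{Introduction}

Under volatility uncertainty, market participants know bounds on the variance of economic shocks but have no probabilistic model for it. Beissner and Riedel (2016, 2019) propose an equilibrium concept for markets with Knightian uncertainty and finitely many states. In a \emph{Knight--Walras equilibrium}, a net trade is affordable if its expected value is nonpositive under every prior. They ask whether the classical theory survives a small amount of uncertainty in prices. Their 2016 paper closes by asking what follows in continuous time, in particular for consumption--based asset pricing.

We answer these questions for a one--dimensional Brownian economy whose variance lies in a band. Finitely many maxmin agents share the market's set of priors and optimize ex ante. Their Bernoulli utilities are smooth, their endowments are continuous functionals of the path, and no two of them have the same marginal rates of substitution in autarky. Endowments, state prices and equilibrium allocations are bounded and bounded away from zero.

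Our main result is a folk theorem. Take any continuous state price and allocation that clear the market, respect all budgets, and make every agent better off than in autarky. Take any strictly smaller volatility band. Then some Knight--Walras equilibrium coincides with the given price and allocation whenever volatility stays in the smaller band. An observer who lives in the smaller band can thus deduce nothing from utility maximization beyond individual rationality. In particular, every continuous state price outside one finite--dimensional space is observed in some equilibrium. The equilibria clear the market exactly and belong to the usual space of quasi--continuous claims. They are also Radner equilibria of a nominal asset market.

The reason is that volatility is revealed at once. Different volatility scenarios can therefore carry different prices even if they are almost identical in real terms. We reserve one scenario for each agent. There, the state price equals her marginal utility, so she gains less from trade than she does elsewhere. This makes the scenario her worst case, and her first--order condition is needed nowhere else. The difficulty lies in joining the scenarios quasi--continuously while all budgets balance and all markets clear.

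We next let uncertainty vanish. If the priors merge in total variation, as they do with finitely many states or with drift uncertainty, every limit of equilibrium allocations is an Arrow--Debreu allocation. This corrects the no--trade claim in Section 6 of Beissner and Riedel (2016). Under volatility uncertainty, on the other hand, Arrow--Debreu equilibrium does fail to be robust. When endowments are Lipschitz functions of the terminal state and relative risk aversion is at most one, we compute the exact limit of the set of equilibrium utilities. It is a convex set of full dimension that contains autarky, although the limit economy has a unique equilibrium.

The closest earlier work is Beissner and Riedel (2018). They show that under volatility uncertainty an Arrow--Debreu equilibrium can be implemented by continuous trading only if the values of net trades are ambiguity--free in mean, and that this generically fails without aggregate uncertainty; see also Beissner (2013). Our results supply Radner equilibria when implementation fails. Epstein and Wang (1994) and Epstein and Ji (2013) study a representative agent, whose Euler equation is tied to her minimizing priors. Mukerji and Tallon (2001) show that exogenous ambiguity in asset payoffs can close markets. Nominal assets cause real indeterminacy in Balasko and Cass (1989) and Geanakoplos and Mas-Colell (1989), but there all Euler equations hold. Our construction combines sunspots (Cass and Shell 1983; Tallon 1998 under ambiguity), the device of pricing by one agent's marginal utility (Cass 2006), and an analogue of the player--specific punishments of Fudenberg and Maskin (1986).

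Section 2 describes the economy. Section 3 contains the folk theorem and existence. Section 4 treats robustness, and Section 5 the limit of equilibrium welfare. Section 6 lists open questions. The longer proofs are in the Appendix.

\section{Knight--Walras Equilibrium in Continuous Time}

\subsection{Priors and Contingent Plans}

Fix a \emph{band} $[a,b]$ with $0<a<b$. Let $C_0$ be the space of continuous real paths on $[0,1]$ that start at zero. The state space is
$$\Omega=\Omega[a,b]=\{(B,A)\in C_0\times C_0:\ a(t-s)\le A_t-A_s\le b(t-s)\text{ for all }s\le t\},$$
with the uniform topology and the canonical filtration $(\cF_t)$. The set of priors $\PP$ consists of all probability measures under which $B$ and $B^2-A$ are martingales. Thus $A$ is the quadratic variation of $B$. The set $\PP$ is convex and weakly compact, and
$$\EE X=\sup_{P\in\PP}E^PX$$
is the $G$--expectation of Peng (2007). A set is \emph{polar} if it is null under every prior. We identify plans that agree outside a polar set.

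A Borel function is \emph{quasi--continuous} if, for each $\eta>0$, its restriction to the complement of some open set $O$ with $\sup_PP(O)<\eta$ is continuous. The commodity space $\XX$ consists of the bounded quasi--continuous functions. For $X\in\XX$, the map $P\mapsto E^PX$ is continuous on $\PP$ (Denis, Hu, and Peng 2011). Quadratic variation is a quasi--continuous function of $B$, so the coordinate $A$ is only a convenience, and $\XX$ is the commodity space of Beissner and Riedel (2018).

We write $\XX_+$ for the nonnegative plans and $\XX_{++}$ for those that are bounded below by a positive constant. $C_b$ denotes the bounded continuous functions on $\Omega$, $\|\cdot\|$ the supremum norm, and $C_{++}=C_b\cap\XX_{++}$.

\subsection{The Economy}

There are $I\ge2$ agents. Agent $i$ has endowment $e^i$ and the utility function of Gilboa and Schmeidler (1989),
$$U^i(d)=\inf_{P\in\PP}E^Pu_i(d),\qquad d\in\XX_+ .$$

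\begin{as}\label{A1}
Each $u_i$ is twice continuously differentiable on $(0,\infty)$ with $u_i'>0$, $u_i''<0$ and $u_i'(0+)=\infty$. We set $u_i(0)=u_i(0+)\ge-\infty$.
\end{as}

\begin{as}\label{A2}
Each $e^i$ belongs to $C_{++}$ and depends on $B$ only. No two of the autarky prices $\pi^i=u_i'(e^i)$ are proportional.
\end{as}

The last condition says that any two agents can gain from trade. Both assumptions are in force unless we say otherwise. We fix positive constants with $\underline e\le e^i$ for all $i$ and $\sum_ie^i\le\bar e$.

\begin{defi}\label{KW}
A state price $\psi\in\XX_{++}$ and an allocation $c\in\XX_{++}^I$ form a \emph{Knight--Walras equilibrium} if $\sum_i(c^i-e^i)\le0$ and each $c^i$ maximizes $U^i$ on the budget set
$$\{d\in\XX_+:\ \EE\,\psi(d-e^i)\le0\}.$$
The equilibrium \emph{clears exactly} if $\sum_i(c^i-e^i)=0$.
\end{defi}

This is the definition of Beissner and Riedel (2016), restricted to interior prices and allocations. Its first--order condition involves two priors for each agent.

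\begin{lem}\label{FOC}
Let $(\psi,c)$ be a Knight--Walras equilibrium. For each $i$ there are $Q,P\in\PP$ and $\mu>0$ with $E^Qu_i(c^i)=U^i(c^i)$, $E^P\psi(c^i-e^i)=0$, and
$$E^Q[u_i'(c^i)X]=\mu E^P[\psi X]\qquad\text{for all }X\in\XX.$$
\end{lem}

\begin{proof}
The pairs $(\lambda Q,(1-\lambda)P)$ with $\lambda\in[0,1]$ and $Q,P\in\PP$ form a compact convex set. The function
$$L(d)=\lambda\big(E^Qu_i(d)-U^i(c^i)\big)-(1-\lambda)E^P\psi(d-e^i)$$
is affine and continuous in this pair, and concave in $d\in\XX_{++}$. By optimality of $c^i$, for each $d$ some pair gives $L(d)\le0$. By the minimax theorem (Fan 1953), one pair does so for all $d$. Taking $d=e^i/2$ excludes $\lambda=0$, and taking $d=c^i+1$ excludes $\lambda=1$. At $d=c^i$ both terms of $L$ are nonnegative, so both vanish. Hence $c^i$ maximizes $L$. Differentiating in the direction $X$ gives the claim.
\end{proof}

Different agents may use mutually singular priors in Lemma \ref{FOC}. The next example shows what this permits if we ignore the regularity of prices.

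\begin{ex}\label{germ}
Choose distinct $s_1,\dots,s_I\in[a,b]$. Let $\psi$ be a bounded positive Borel function that equals $\pi^i$ on the event $\{\lim_{t\downarrow0}A_t/t=s_i\}$. Given a prior $P$, let $P_n$ have variance $s_i$ up to time $1/n$ and increments governed by $P$ afterwards. Then $P_n\to P$ weakly, and $\psi=\pi^i$ under $P_n$. For an affordable plan $d$, concavity gives
$$U^i(d)\le E^{P_n}u_i(e^i)+E^{P_n}\psi(d-e^i)\le E^{P_n}u_i(e^i)\longrightarrow E^Pu_i(e^i).$$
As $P$ is arbitrary, no trade is optimal for every agent. This price is not quasi--continuous, however, so it is not an equilibrium price in the sense of Definition \ref{KW}.
\end{ex}

\section{Existence and Indeterminacy of Equilibria}

In an equilibrium that clears exactly, the numbers $E^P\psi(c^i-e^i)$ are nonpositive and sum to zero, so they vanish for every prior. Moreover, no agent is worse off than in autarky. We show that these necessary conditions are close to sufficient.

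\begin{defi}
An \emph{arrangement} is a pair $(\psi,c)\in C_{++}\times C_{++}^I$ with
$$\sum_i(c^i-e^i)=0\qquad\text{and}\qquad E^P\psi(c^i-e^i)=0\quad\text{for all $i$ and all }P\in\PP.$$
The \emph{gains} of an arrangement or an equilibrium are the numbers $g^i=U^i(c^i)-U^i(e^i)$. An arrangement is \emph{strictly individually rational} if all gains are positive.
\end{defi}

Nobody is assumed to optimize in an arrangement. By a \emph{smaller band} we mean any closed interval $[a',b']\subsetneq[a,b]$, possibly a single point.

\begin{thm}[Folk theorem]\label{FOLK}
Let Assumptions \ref{A1} and \ref{A2} hold. For every strictly individually rational arrangement $(\psi_0,c_0)$ and every smaller band $[a',b']$, there is a Knight--Walras equilibrium $(\psi,c)$ that clears exactly and satisfies
$$(\psi,c)=(\psi_0,c_0)\qquad\text{on }\Omega[a',b'].$$
For every sufficiently small $\lambda>0$, the equilibrium can be chosen with all gains equal to $\lambda$.
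\end{thm}

The proof joins several arrangements. Call agent $i$ \emph{marginal} in an arrangement if $\psi=u_i'(c^i)$ and
$$u_i'(c^i)+(c^i-e^i)u_i''(c^i)$$
is bounded below by a positive constant. The first condition makes her plan optimal prior by prior. The second allows us to perturb the value of her net trade.

\begin{pro}\label{GLUE}
Let $w\in\RR^I_{++}$, and let $(\psi_0,c_0)$ be an arrangement with gains $g_0^j>w^j$ for all $j$. Suppose that each agent $i$ is marginal in some arrangement $(\psi_i,c_i)$ whose gains $g_i$ satisfy
\begin{equation}\label{ratio}
1<\frac{g_i^i}{w^i}<\frac{g_i^j}{w^j}\qquad\text{for all }j\ne i.
\end{equation}
Then, for every smaller band $[a',b']$, there is a Knight--Walras equilibrium that clears exactly, has gains $w$, and equals $(\psi_0,c_0)$ on $\Omega[a',b']$.
\end{pro}

In the construction, the variance realized over a short initial period serves as a public signal. If it equals $s_i$, an unambiguous lottery chooses between the arrangement $(\psi_i,c_i)$ and autarky at the price $\pi^i$. The odds are set so that agent $i$ gains exactly $w^i$. Condition \eqref{ratio} ensures that each other agent $j$ gains more than $w^j$. Appendix A gives the details.

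To find the required arrangements, we need enough claims whose mean is unambiguous. The next lemma provides approximate Arrow securities with this property. It and the lemma after it are also proved in Appendix A.

\begin{lem}\label{ARROW}
For every nonempty open set $O\subset C_0$ there is $D\in C_b$ with $D\ge0$, $D=0$ on $\{B\notin O\}$, and $E^PD=1$ for all $P\in\PP$.
\end{lem}

With these securities, the other agents can trade with agent $i$ at nearly her autarky price. Their gains are of first order, and hers are of second order.

\begin{lem}\label{SMALL}
For each $i$ there is $\kappa>0$ such that, for all small $t>0$, agent $i$ is marginal in an arrangement with $\kappa t^2\le g^i\le t^2/\kappa$ and $g^j\ge\kappa t$ for $j\ne i$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{FOLK}]
For small $t$, Lemma \ref{SMALL} gives arrangements with $0<g_i^i<g_i^j$ for all $j\neq i$. Apply Proposition \ref{GLUE} with $w=(\lambda,\dots,\lambda)$, where $\lambda>0$ is smaller than all $g_i^i$ and all $g_0^i$.
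\end{proof}

We turn to existence and to the state prices that can be observed.

\begin{thm}\label{PRICE}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $\psi_0\in C_{++}$ depend on $B$ only and lie outside the linear span of $\pi^1,\dots,\pi^I$. For every smaller band $[a',b']$, there is a Knight--Walras equilibrium that clears exactly and whose state price equals $\psi_0$ on $\Omega[a',b']$. In particular, equilibria with exact clearing exist.
\end{thm}

\begin{proof}
Consider tuples $(m^j)_{j\le I}$ of finitely supported signed measures on $C_0$, each of total mass zero, with $\sum_jm^j=0$. We claim that the linear map
$$(m^j)_j\mapsto\Big(\int\frac{\pi^j}{\psi_0}\,dm^j\Big)_j$$
is onto $\RR^I$. Otherwise some $\lambda\ne0$ is orthogonal to its range. Taking $m^j=-m^k$ to be a difference of two Dirac masses shows that $\lambda_j\pi^j-\lambda_k\pi^k$ is a multiple of $\psi_0$ for all $j,k$. The multiple is zero because $\psi_0$ is outside the span. This contradicts Assumption \ref{A2}.

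Choose a tuple with image $(1,\dots,1)$. In all $m^j$, replace the Dirac mass at a path $y$ by the security of Lemma \ref{ARROW} for a small neighborhood of $y$. We obtain $\zeta^j\in C_b$ with $\sum_j\zeta^j=0$, $E^P\zeta^j=0$ and $E^P[\zeta^j\pi^j/\psi_0]\ge1/2$ for all $P$. For small $t>0$, the pair $(\psi_0,e+t\zeta/\psi_0)$ is an arrangement with gains at least $t/2-O(t^2)>0$. Theorem \ref{FOLK} applies.
\end{proof}

For instance, if aggregate endowment is not constant, the observed state price can be strictly increasing in aggregate consumption.

Our equilibria do not need forward markets. In the Bachelier market of Beissner and Riedel (2018), agents trade two nominal assets with prices $1$ and $B$. A plan $d$ is affordable if $\psi(d-e^i)=\int_0^1\theta\,dB$ for some $\theta$ in Peng's space $M^2_G$ of integrands. In a \emph{Radner equilibrium}, each agent maximizes $U^i$ among affordable plans, and the markets for goods and assets clear.

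\begin{cor}
The equilibria of Theorems \ref{FOLK} and \ref{PRICE} are Radner equilibria of the Bachelier market.
\end{cor}

\begin{proof}
Every $\xi\in\XX$ with $\EE\xi=\EE(-\xi)=0$ equals $\int_0^1\theta\,dB$ for some $\theta\in M^2_G$ (Song 2011, Theorem 4.8). Represent $\psi(c^i-e^i)$ in this way for $i<I$, and put $\theta^I=-\sum_{i<I}\theta^i$. By exact clearing, $\theta^I$ finances $c^I$. Stochastic integrals have mean zero under all priors, so every affordable plan lies in the Knight--Walras budget set. Hence $c^i$ remains optimal.
\end{proof}

\section{(Non--)Robustness of Arrow--Debreu Equilibrium}

We first show that none of this persists in the limit if the priors become statistically indistinguishable. For the next theorem only, let $(\Omega,\cF,P_0)$ be an arbitrary probability space with expectation $E$, and let $\XX=L^\infty(P_0)$. Endowments are arbitrary elements of $\XX_{++}$. Definition \ref{KW} and Lemma \ref{FOC}, with its proof, apply to any convex, weakly compact set of probability densities in $L^1(P_0)$ that contains $1$.

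\begin{thm}\label{ROBUST}
Let Assumption \ref{A1} hold, and let $\PP_n$ be such sets with $\sup_{q\in\PP_n}E|q-1|\to0$. If $(\psi_n,c_n)$ is a Knight--Walras equilibrium for $\PP_n$, then a subsequence of $(c_n)$ converges almost surely to an Arrow--Debreu allocation of the economy with the single prior $P_0$.
\end{thm}

\begin{proof}
We drop the index $n$ and write $z^i=c^i-e^i$ and $f^i=u_i'(c^i)z^i$. Lemma \ref{FOC} gives densities $q^i,p^i$ and numbers $\mu^i>0$ with
$$u_i'(c^i)q^i=\mu^i\psi p^i,\qquad E[q^if^i]=0.$$
Distinguishing whether $c^i\le\underline e/2$, we find a constant $M$ with $f^i\le M-\underline e\,u_i'(c^i)/2$. Hence $E[q^iu_i'(c^i)]$ is bounded in $n$. Also $u_i'(c^i)\ge u_i'(\bar e)$.

Let $G$ be the event on which all $|q^i-1|$ and $|p^i-1|$ are at most $\delta_n$, where $\delta_n\to0$ so slowly that $P_0(G)\to1$. Normalize $E[1_G\psi]=1$. On $G$ we have $u_i'(c^i)=\mu^i\psi(1+O(\delta_n))$. Therefore the $\mu^i$ stay in a compact subset of $(0,\infty)$, and $\psi$ is bounded away from zero on $G$, uniformly in large $n$. Next,
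$$\mu^iE[1_G\psi p^iz^i]=-E[1_{G^c}q^if^i]\ge-ME[1_{G^c}q^i]\longrightarrow0,$$
so $\liminf E[1_G\psi z^i]\ge0$. Since $\sum_iz^i\le0$, summation shows that $\sum_iz^i\to0$ in probability.

Pass to a subsequence along which $\mu^i\to\bar\mu^i$ and, almost surely, $\sum_iz^i\to0$ and $p^i,q^i\to1$. Then $u_i'(c^i)/u_j'(c^j)\to\bar\mu^i/\bar\mu^j$. By Assumption \ref{A1}, $c$ converges almost surely to the unique $c_*$ for which $\sum_ic_*^i=\sum_ie^i$ and $\psi_*=u_i'(c_*^i)/\bar\mu^i$ does not depend on $i$. This allocation is bounded away from zero. Fatou's lemma, applied to $q^i(M-f^i)\ge0$, gives $E\psi_*(c_*^i-e^i)\ge0$. These numbers sum to zero, so each vanishes. Thus $(\psi_*,c_*)$ is an Arrow--Debreu equilibrium.
\end{proof}

The theorem covers the drift uncertainty of Chen and Epstein (2002) as the bound on the drift tends to zero. It also covers finite state spaces. For these, Section 6 of Beissner and Riedel (2016) asserts that, without aggregate uncertainty, an arbitrarily small set of priors with nonempty interior forces no trade. The following example shows where that argument fails.

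\begin{ex}
Let $\Omega$ be finite and $\sum_ie^i$ constant. Put $\psi=1$ and $c^i=\min_{P\in\PP}E^Pe^i$. This allocation is feasible and affordable. If $d$ is affordable and $P$ attains the minimum, then $E^Pd\le c^i$, so $U^i(d)\le u_i(c^i)$ by Jensen's inequality. We have found a Knight--Walras equilibrium with full insurance. In the two--state example of Beissner and Riedel, each agent consumes $1/2-\epsilon/3$. Their no--trade argument uses exact clearing. The definition does not require it, and it does not follow from nonsatiation, because sublinear prices yield Walras' law only as an inequality.
\end{ex}

We return to volatility uncertainty, where the priors do not merge in total variation. Let $\mathcal E_\epsilon$ be the economy of Section 2 with band $[1-\epsilon,1+\epsilon]$. Let $P_0$ be the prior with $A_t=t$, under which $B$ is a standard Brownian motion, and write $E^0$ for its expectation. By compactness and L\'evy's characterization, any choice of priors from $\mathcal E_\epsilon$ converges weakly to $P_0$ as $\epsilon\to0$.

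\begin{as}\label{A3}
Each $e^i$ is a Lipschitz function of $B_1$.
\end{as}

\begin{thm}\label{NONROBUST}
Let Assumptions \ref{A1}--\ref{A3} hold. Let $\psi_0,c_0^1,\dots,c_0^I\in C_{++}$ be Lipschitz functions of $B_1$ with $\sum_i(c_0^i-e^i)=0$ and
$$E^0\psi_0(c_0^i-e^i)=0,\qquad E^0u_i(c_0^i)>E^0u_i(e^i)\qquad\text{for all }i.$$
For all small $\epsilon>0$, the economy $\mathcal E_\epsilon$ has a Knight--Walras equilibrium that clears exactly and equals $(\psi_0,c_0)$ $P_0$--almost surely.
\end{thm}

\begin{proof}
Let $f$ be bounded and Lipschitz with $E^0f(B_1)=0$. Put $v(t,x)=E^0f(x+B_{1-t})$ and
\begin{equation}\label{hedge}
Tf=f(B_1)-\frac12\int_0^1v_{xx}(t,B_t)\,(dA_t-dt).
\end{equation}
Since $|v_{xx}|\le\operatorname{Lip}(f)/\sqrt{1-t}$, we have $\|Tf-f(B_1)\|\le\epsilon\operatorname{Lip}(f)$. Along a convergent sequence in $\Omega$, the integrands converge in $L^1(dt)$ and the densities of $A$ converge weak$^*$ in $L^\infty(dt)$. Hence $Tf\in C_b$. By It\^o's formula, $Tf=\int_0^1v_x\,dB$ under every prior, so $E^PTf=0$.

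Apply the linear operator $T$ to $f^i=\psi_0(c_0^i-e^i)$, and set $c^i=e^i+Tf^i/\psi_0$. For small $\epsilon$, the pair $(\psi_0,c)$ is a strictly individually rational arrangement, and $c=c_0$ on $\Omega[1,1]$. Theorem \ref{FOLK} applies with the smaller band $\{1\}$.
\end{proof}

\section{Welfare under Vanishing Volatility Uncertainty}

Observed prices and trades are almost arbitrary. Ex ante welfare is more restricted, because each agent optimizes in her own worst case. We now show that this is the only restriction in the limit, apart from individual rationality.

A \emph{classical allocation} is a Borel function $c$ of $B_1$, bounded below by a positive constant, with $\sum_jc^j=\sum_je^j$. Its gains are $\gamma^j(c)=E^0[u_j(c^j)-u_j(e^j)]$. Let $\cK_i$ be the set of all $w\in\RR^I$ for which some classical allocation satisfies
$$E^0\big[u_i'(c^i)(c^j-e^j)\big]=0\ \text{ for all }j,\qquad w^i=\gamma^i(c),\qquad w^j\le\gamma^j(c)\ \text{ for }j\ne i.$$
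In words, agent $i$ takes prices as given and gains exactly $w^i$. Every other agent $j$ merely respects her budget and gains at least $w^j$. Define
$$\cW=\RR^I_+\cap\overline{\cK_1}\cap\dots\cap\overline{\cK_I}.$$
This set depends only on the economy without uncertainty. Let $\cW_\epsilon$ be the set of gain vectors of all Knight--Walras equilibria of $\mathcal E_\epsilon$, with or without exact clearing.

\begin{thm}\label{LIMIT}
Let Assumptions \ref{A1}--\ref{A3} hold, and suppose that $-xu_i''(x)\le u_i'(x)$ for all $i$ and $x>0$.
\begin{enumerate}
\item The set $\cW$ is compact and convex and has nonempty interior. It contains $0$ and the Arrow--Debreu gains under $P_0$.
\item As $\epsilon\to0$, $\cW_\epsilon$ converges to $\cW$ in the Hausdorff distance.
\item Each interior point of $\cW$ is, for all small $\epsilon>0$, the gain vector of an equilibrium of $\mathcal E_\epsilon$ that clears exactly.
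\end{enumerate}
\end{thm}

The proof is in Appendix B. Relative risk aversion at most one is the classical condition for uniqueness of Arrow--Debreu equilibrium (Dana 1993). So a single welfare vector at $\epsilon=0$ expands into a set of full dimension, whose size does not vanish with $\epsilon$. In particular, arbitrarily small volatility uncertainty can destroy almost all ex ante gains from trade.

\section{Conclusion}

Whether a little Knightian uncertainty matters depends on its kind. If the priors merge in total variation, Knight--Walras allocations approach Arrow--Debreu allocations. Under volatility uncertainty, prices can separate the agents' worst cases. Equilibria with exact clearing then exist under our assumptions, but on any smaller band they impose no Euler equation on observed prices and consumption.

The proofs use two features of the model: maxmin preferences and ex ante optimization. Once the initial signal is observed, an agent whose worst case did not occur may wish to revise her plan. We do not know which outcomes remain if plans must be optimal after every history, or if agents have smooth ambiguity preferences.

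\appendix

\section{The Folk Theorem}

We begin with a perturbation lemma.

\begin{lem}\label{PERT}
For each $i$ and $r>0$ there are $\eta_0,L>0$, depending only on $r,u_i,\underline e,\bar e$, with the following property. Let $c\in C_{++}^I$ satisfy $\sum_j(c^j-e^j)=0$ and
\begin{equation}\label{reg}
c^j\ge r\ \text{ for all }j,\qquad u_i'(c^i)+(c^i-e^i)u_i''(c^i)\ge r.
\end{equation}
Let $\xi\in C_b^I$ satisfy $\sum_j\xi^j=0$ and $\eta:=\|\xi-u_i'(c^i)(c-e)\|\le\eta_0$. Then there is $\tilde c\in C_{++}^I$ that satisfies \eqref{reg} with $r/2$ in place of $r$, and
$$u_i'(\tilde c^i)(\tilde c-e)=\xi,\qquad\|\tilde c-c\|\le L\eta.$$
\end{lem}

\begin{proof}
The functions $u_i'$ and $u_i''$ are uniformly continuous on compact subsets of $(0,\infty)$. So there is $r'\in(0,r/2)$ such that, for every $\omega$, the map $x\mapsto u_i'(x)(x-e^i(\omega))$ has derivative at least $r/2$ on $[c^i(\omega)-r',c^i(\omega)+r']$. If $\eta<rr'/2$, it takes the value $\xi^i(\omega)$ at exactly one point $\tilde c^i(\omega)$ of this interval, and $|\tilde c^i-c^i|\le2\eta/r$. Uniqueness implies that $\tilde c^i$ is continuous. Put $\tilde c^j=e^j+\xi^j/u_i'(\tilde c^i)$ for $j\ne i$. The remaining claims hold for small $\eta_0$ because $1/u_i'$ is locally Lipschitz.
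\end{proof}

Let $\omega\otimes_t\omega'$ be the path that follows $\omega$ up to time $t$ and then has the increments of $\omega'$. For a stopping time $\sigma$ and a bounded Borel function $f$, put
$$E^P_\sigma f(\omega)=E^Pf(\omega\otimes_{\sigma(\omega)}\cdot\,),\qquad\lE_\sigma f=\inf_{P\in\PP}E^P_\sigma f.$$
The set $\PP$ is stable under conditioning and pasting at stopping times. By measurable selection, it follows that for every $P\in\PP$
\begin{equation}\label{DP}
\inf\big\{E^{P'}f:\ P'\in\PP,\ P'=P\text{ on }\cF_\sigma\big\}=E^P\lE_\sigma f;
\end{equation}
see Nutz and van Handel (2013), Proposition 3.1 and Theorem 2.3.

Concatenation is continuous and $\PP$ is tight. Hence, for $f\in C_b$,
\begin{equation}\label{cont}
\sup_{P\in\PP}E^P\big|f(\omega_n\otimes_{t_n}\cdot\,)-f(\omega\otimes_t\cdot\,)\big|\to0\qquad\text{if }(t_n,\omega_n)\to(t,\omega).
\end{equation}
In particular, $E^P_\sigma f$ and $\lE_\sigma f$ are continuous when $\sigma$ is. For the same reason,
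\begin{equation}\label{short}
\sup_{P\in\PP}\big|E^Pf(\omega\otimes_t\cdot\,)-E^Pf\big|\to0\qquad\text{as }t+\max_{s\le t}|B_s(\omega)|\to0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{GLUE}]
Add to the given arrangements the autarky arrangements $(\psi_{-i},c_{-i})=(\pi^i,e)$. Agent $i$ is marginal in the one with index $-i$, and $g_{-i}=0$. For $k\in\{0,\pm1,\dots,\pm I\}$ write $\xi_k=\psi_k(c_k-e)$. By the hypotheses, we can fix $\eta>0$ such that, for all $i$ and $j\ne i$,
\begin{equation}\label{eta}
\eta<w^i<g_i^i-\eta,\qquad w^i+3\eta<g_0^i,\qquad w^j+\eta<\frac{w^i-\eta}{g_i^i}\,g_i^j.
\end{equation}
The construction has six steps.

\begin{enumerate}
\item \emph{A signal and a lottery.} For $\delta>0$ with $\delta+\delta/a<1$, let
\begin{align*}
\rho&=\inf\Big\{t:\ t+\max_{s\le t}|B_s|\ge\delta\Big\},\\
\tau&=\inf\Big\{t\ge\rho:\ A_t-A_\rho+\max_{\rho\le s\le t}|B_s-B_\rho|\ge\delta\Big\}.
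\end{align*}
Both expressions are jointly continuous and strictly increasing in $t$. So the stopping times $\rho$ and $\tau$ are continuous on $\Omega$.\footnote{Continuous exit times of this type are used for path--dependent PDEs; see Ekren and Zhang (2016).} We have $0<\rho<\tau\le\delta+\delta/a$, and $|B|\le2\delta$ on $[0,\tau]$. The signal is $S=A_\rho/\rho\in[a,b]$.

Let $W$ be a Brownian motion, and let $F$ be the distribution function of $\inf\{s:\ s+\max_{r\le s}|W_r|\ge\delta\}$. It is continuous, because $\max_{r\le s}|W_r|$ has no atoms for $s>0$. The lottery is $Z=F(A_\tau-A_\rho)$. Both $S$ and $Z$ are continuous. The value $Z(\omega\otimes_\rho\omega')$ depends on $\omega'$ only. By the Dambis--Dubins--Schwarz theorem, it is uniform on $[0,1]$ under every prior.

\item \emph{Restarting the arrangements.} Fix $P^*\in\PP$ and put $X_k=E^{P^*}_\tau\xi_k$. This vector is continuous and $\cF_\tau$--measurable, and its coordinates sum to zero. We claim that $E^P[\xi_k\mid\cF_\tau]=X_k$ for every prior $P$. Given $G\in\cF_\tau$, switch from $P$ to $P^*$ at time $\tau$ on $G$. The result is a prior, so $\xi_k$ has mean zero under it as well as under $P$. Subtracting gives $E^P[1_G(X_k-\xi_k)]=0$, which proves the claim.

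Put $\tilde\xi_k=\xi_k-X_k+X_0$. Then
\begin{equation}\label{wealth}
E^P[\tilde\xi_k\mid\cF_\tau]=X_0\qquad\text{for all $k$ and all }P\in\PP.
\end{equation}
By \eqref{short}, $\|X_k\|\to0$ as $\delta\to0$. For $k=\pm i$ and small $\delta$, Lemma \ref{PERT} therefore yields $\tilde c_k\in C_{++}^I$ with
$$\tilde\psi_k(\tilde c_k-e)=\tilde\xi_k,\qquad\text{where }\tilde\psi_k=u_i'(\tilde c_k^i),$$
and $\|\tilde c_k-c_k\|\to0$ as $\delta\to0$. For $k=0$ put $(\tilde\psi_0,\tilde c_0)=(\psi_0,c_0)$. The continuation gains
$$V_k^j=\lE_\tau u_j(\tilde c_k^j)-U^j(e^j)$$
are continuous and $\cF_\tau$--measurable. By \eqref{short}, applied to $u_j(c_k^j)$, we can fix $\delta$ so small that
\begin{equation}\label{V}
\|V_k^j-g_k^j\|\le\eta\qquad\text{for all }j,k.
\end{equation}

\item \emph{Setting the odds.} For $p\in[0,1]$ let
$$h_i(p,\cdot)=\lE_\rho\big[1_{\{Z<p\}}V_i^i+1_{\{Z\ge p\}}V_{-i}^i\big].$$
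This function is continuous in $\omega$, by \eqref{cont} and because the lottery depends on the continuation only. Since the lottery is uniform, \eqref{V} gives $|h_i(p,\cdot)-pg_i^i|\le\eta$. For $p<p'$ it also gives
$$(g_i^i-2\eta)(p'-p)\le h_i(p',\cdot)-h_i(p,\cdot)\le(g_i^i+2\eta)(p'-p).$$
By \eqref{eta}, $g_i^i>2\eta$ and $h_i(0,\cdot)<w^i<h_i(1,\cdot)$. So there is a unique $q_i(\omega)\in(0,1)$ with $h_i(q_i(\omega),\omega)=w^i$. The function $q_i$ is continuous and $\cF_\rho$--measurable, and
\begin{equation}\label{q}
|q_ig_i^i-w^i|\le\eta.
\end{equation}

\item \emph{The candidate equilibrium.} Choose distinct $s_1,\dots,s_I\in(a,b)\setminus[a',b']$. Choose continuous functions $\chi_i:[a,b]\to[0,1]$ with $\chi_i(s_i)=1$, whose supports are disjoint from each other and from $[a',b']$. Define the $\cF_\tau$--measurable index
$$\bk=\begin{cases}\ \ i&\text{if }Z<\chi_i(S)q_i,\\ -i&\text{if }Z>1-\chi_i(S)(1-q_i),\\ \ \ 0&\text{if neither holds for any }i,\end{cases}$$
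and put $(\psi,c)=(\tilde\psi_\bk,\tilde c_\bk)$.

The allocation clears the market exactly. On $\Omega[a',b']$ we have $S\in[a',b']$, hence $\bk=0$ and $(\psi,c)=(\psi_0,c_0)$. By \eqref{wealth},
\begin{equation}\label{budget}
E^P\psi(c-e)=E^PX_0=E^P\xi_0=0\qquad\text{for all }P\in\PP.
\end{equation}

Let $N$ be the set on which $Z$ equals one of the $2I$ thresholds above. It is closed. It is polar because $Z$ is uniform given $\cF_\rho$. Outside $N$ the index $\bk$ is locally constant, so $\psi$ and $c$ are continuous there. The maps $P\mapsto P(\operatorname{dist}(\cdot,N)\le1/n)$ are upper semicontinuous on the compact set $\PP$ and decrease to zero. By Dini's theorem they converge uniformly. Thus $\psi$ and all $c^j$ belong to $\XX_{++}$.

\item \emph{Each agent $j$ gains at least $w^j$.} Write $V^j=V^j_\bk$, so that $\lE_\tau u_j(c^j)=U^j(e^j)+V^j$. We show that $E^P_\rho V^j(\omega)\ge w^j$ for all $\omega$ and $P$. If all $\chi_i(S(\omega))$ vanish, this follows from \eqref{V} and \eqref{eta}. Otherwise $m=\chi_i(S(\omega))>0$ for exactly one $i$. The indices $i$, $-i$ and $0$ then have probabilities $mq_i$, $m(1-q_i)$ and $1-m$. For $j\ne i$, \eqref{V}, \eqref{q} and \eqref{eta} give
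$$E^P_\rho V^j\ge mq_ig_i^j+(1-m)g_0^j-\eta\ge w^j.$$
For agent $i$, compare $V^i$ with the payoff in the definition of $h_i(q_i,\cdot)$. The index $0$ replaces $i$ with probability $(1-m)q_i$, and it replaces $-i$ with probability $(1-m)(1-q_i)$. Therefore
$$E^P_\rho V^i\ge w^i+(1-m)(g_0^i-q_ig_i^i-2\eta)\ge w^i+(1-m)(g_0^i-w^i-3\eta)\ge w^i.$$
Using \eqref{DP} at $\tau$ and at $\rho$, we conclude that $U^j(c^j)\ge U^j(e^j)+w^j$ for all $j$.

\item \emph{No agent can gain more.} Let $P_i$ be the prior with $A_t=s_it$, and let $\PP_i$ be the set of priors that agree with $P_i$ on $\cF_\rho$. Under any $P\in\PP_i$ we have almost surely $S=s_i$ and $\bk=\pm i$, hence $\psi=u_i'(c^i)$. On $\{S=s_i\}$, Step 3 gives $\lE_\rho V^i=w^i$. So \eqref{DP}, used at $\tau$ and then at $\rho$, yields
$$\inf_{P\in\PP_i}E^Pu_i(c^i)=U^i(e^i)+\inf_{P\in\PP_i}E^PV^i=U^i(e^i)+w^i.$$
Let $d$ be in the budget set of agent $i$, and let $P\in\PP_i$. By concavity and \eqref{budget},
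$$U^i(d)\le E^Pu_i(d)\le E^Pu_i(c^i)+E^P\psi(d-c^i)\le E^Pu_i(c^i).$$
Taking the infimum over $\PP_i$ gives $U^i(d)\le U^i(e^i)+w^i$. The plan $c^i$ is affordable by \eqref{budget}. By Step 5 it is optimal, and its gain is $w^i$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma \ref{ARROW}]
Let $O$ contain the open ball of radius $3r$ around a path $y$. Put $t_k=k/n$, with $n$ so large that $y$ oscillates by less than $r$ on each $[t_{k-1},t_k]$. Let $O_k$ be the set of continuous paths $x$ on $[0,b/n]$ with $x_0=0$, $\|x\|<r$, and
$$\big|x_s-(y_{t_k}-y_{t_{k-1}})\big|<r/n\qquad\text{for all }s\in[a/n,b/n].$$
This set is open and nonempty, so it has positive Wiener measure. Choose a bounded continuous $f_k\ge0$ that vanishes outside $O_k$ and has Wiener mean one.

Given $(B,A)$, define a path $x^k$ by $x^k(A_t-A_{t_{k-1}})=B_t-B_{t_{k-1}}$ for $t\in[t_{k-1},t_k]$. Its duration lies in $[a/n,b/n]$. Continue it up to time $b/n$ by an independent Brownian motion, and let $D_k(B,A)$ be the expectation of $f_k$ over this continuation. Then $D_k$ is bounded and $\cF_{t_k}$--measurable. It is continuous because the inverse of $A$ depends continuously on $A$.

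Under every prior, the continued path is a Brownian motion independent of $\cF_{t_{k-1}}$ (Revuz and Yor 1999, Theorem V.1.7). Hence $E^P[D_k\mid\cF_{t_{k-1}}]=1$, and $D=\prod_kD_k$ has mean one. If $D>0$, each $x^k$ has a continuation in $O_k$. Then $|B_{t_k}-y_{t_k}|<r$ for all $k$, and $|B_t-B_{t_{k-1}}|<r$ on $[t_{k-1},t_k]$. Thus $\|B-y\|<3r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{SMALL}]
For $j\ne i$, the continuous function $R^j=\pi^j/\pi^i$ is not constant. Choose nonempty open sets $O_j^+,O_j^-\subset C_0$, all pairwise disjoint, with $\inf_{O_j^+}R^j>\sup_{O_j^-}R^j$. Let $D_j^\pm$ be the corresponding securities from Lemma \ref{ARROW}. Put $\zeta^j=D_j^+-D_j^-$ and $\zeta^i=-\sum_{j\ne i}\zeta^j$. For all priors,
$$E^P\zeta=0,\qquad E^P|\zeta^i|=2(I-1),\qquad E^P[R^j\zeta^j]\ge\inf_{O_j^+}R^j-\sup_{O_j^-}R^j>0.$$
Apply Lemma \ref{PERT} to the allocation $e$ and to $\xi=t\zeta$. For small $t$ we obtain an arrangement $(\psi,c)$ in which $i$ is marginal, with $c=e+t\zeta/\psi$ and $\|\psi-\pi^i\|=O(t)$. For $j\ne i$, uniformly on $\Omega$,
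$$u_j(c^j)-u_j(e^j)=tR^j\zeta^j+O(t^2).$$
For agent $i$, Taylor's formula at $c^i$ gives
$$u_i(c^i)-u_i(e^i)=t\zeta^i+\tfrac12|u_i''(\vartheta)|\,(t\zeta^i/\psi)^2$$
with $\vartheta$ between $e^i$ and $c^i$. Here $\zeta^i$ is bounded and $E^P(\zeta^i)^2\ge4$. Each gain lies between the infimum and the supremum over $P$ of the corresponding expected difference. The bounds follow.
\end{proof}

\section{The Limit Set}

\begin{proof}[Proof of Theorem \ref{LIMIT}]
For an endowment vector $y\in\RR^I_{++}$ and a consumption vector $x\in\RR^I_{++}$ with the same sum, put
$$\Phi_i(y,x)=\Big(\big(u_j(x^j)-u_j(y^j)\big)_j,\ u_i'(x^i)(x-y)\Big)\in\RR^I\times H,$$
where $H$ is the set of vectors with sum zero. Let $\cC_i$ be the set of all points $E^0\Phi_i(e,c)-(z,0)$, where $c$ is a classical allocation, $z\ge0$ and $z^i=0$. Then $\cK_i=\{w:(w,0)\in\cC_i\}$. Two classical allocations can be spliced along any Borel set of values of $B_1$, and the law of $B_1$ has no atoms. By Lyapunov's convexity theorem, $\cC_i$ and $\cK_i$ are convex.

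\begin{enumerate}
\item \emph{The shape of $\cW$.} The set $\cW$ is closed, convex and bounded. The choice $c=e$ shows that $0\in\cK_i$. An Arrow--Debreu allocation is classical, and each $u_i'(c^i)$ is proportional to its state price. So its gains lie in $\cW$.

Repeat the proof of Lemma \ref{SMALL} under $P_0$ alone, with continuous bump functions of $B_1$ of mean one in place of $D_j^\pm$. This gives $g_i\in\cK_i$ with $0<g_i^i<g_i^j$ for $j\neq i$. By convexity, $\cK_i$ contains the open set
$$\{w:\ 0<w^i<g_i^i,\ \ w^j<w^ig_i^j/g_i^i\text{ for }j\ne i\}.$$
For small $\lambda>0$, the point $(\lambda,\dots,\lambda)$ lies in all these sets. This proves part 1.

\item \emph{Interior points are attained.} Let $w$ be interior to $\cW$, and fix $i$. Then $w\in\RR^I_{++}$, and by convexity $w$ is interior to $\cK_i$. So there is a classical allocation $c$ with $E^0[u_i'(c^i)(c-e)]=0$ whose gains $\gamma(c)$ satisfy \eqref{ratio}.

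Mollify the consumption shares $c^j/\sum_ke^k$. We obtain Lipschitz classical allocations $c_n$, uniformly bounded away from zero, with $c_n\to c$ almost everywhere. The bound on risk aversion gives
$$u_i'(x)+(x-e^i)u_i''(x)\ge\underline e\,|u_i''(x)|.$$
Hence the $c_n$ satisfy \eqref{reg} with a common $r>0$. The functions $f_n=u_i'(c_n^i)(c_n-e)$ are bounded and Lipschitz, and $E^0f_n\to0$.

Let $\xi=T(f_n-E^0f_n)$, with $T$ from \eqref{hedge} applied to each coordinate. The coordinates of $\xi$ sum to zero and have mean zero under all priors of $\mathcal E_\epsilon$. Moreover,
$$\|\xi-f_n\|\le\|E^0f_n\|+\epsilon\operatorname{Lip}(f_n).$$
Take first $n$ large and then $\epsilon$ small. Lemma \ref{PERT}, whose constants do not depend on $n$ or $\epsilon$, gives an arrangement of $\mathcal E_\epsilon$ in which $i$ is marginal. Its gains are as close to $\gamma(c)$ as we wish, so they satisfy \eqref{ratio}. In particular they exceed $w$, and any of these $I$ arrangements can serve as $(\psi_0,c_0)$. Proposition \ref{GLUE} proves part 3.

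\item \emph{Worst cases of equilibria.} Let $\epsilon_n\to0$, and let $(\psi_n,c_n)$ be equilibria of $\mathcal E_{\epsilon_n}$ with gains $w_n\to w$. Clearly $w\ge0$. Fix $i$. In Steps 3 to 5 we show that $w\in\overline{\cK_i}$.

By Lemma \ref{FOC} and the budget constraints, there are priors $Q_n$ with $E^{Q_n}u_i(c_n^i)=U^i(c_n^i)$ and
$$\beta_n^j:=-E^{Q_n}\big[u_i'(c_n^i)(c_n^j-e^j)\big]\ge0,\qquad\beta_n^i=0.$$
The sum $\sum_j\beta_n^j$ is the value of the unsold goods $\sum_j(e^j-c_n^j)$ at the price $u_i'(c_n^i)$ under $Q_n$. If it is zero, there are no unsold goods $Q_n$--almost surely. Otherwise give agent $j$ the fraction $\beta_n^j/\sum_k\beta_n^k$ of them. In both cases we obtain an allocation $\hat c_n\ge c_n$ with $\hat c_n^i=c_n^i$ that clears the market $Q_n$--almost surely and satisfies
\begin{equation}\label{vn}
E^{Q_n}\Phi_i(e,\hat c_n)=(v_n,0),\qquad v_n^i\to w^i,\qquad\liminf v_n^j\ge w^j\ \text{ for }j\ne i.
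\end{equation}
Here we used that $E^{Q_n}u_j(e^j)$ and $U^j(e^j)$ both tend to $E^0u_j(e^j)$.

\item \emph{Separation.} Suppose that $(w,0)\notin\overline{\cC_i}$. Then there are $\mu,\nu\in\RR^I$ with
$$\mu\cdot w>\alpha:=\sup\{(\mu,\nu)\cdot p:\ p\in\cC_i\}.$$
As $\alpha$ is finite, $\mu_j\ge0$ for $j\ne i$. Let $Y\subset\RR^I_{++}$ be the closure of the range of $e$. It is compact. For $y\in Y$ and $\eta\ge0$ put
$$\varphi_\eta(y)=\sup_x\Big\{(\mu,\nu)\cdot\Phi_i(y,x)+\eta\,u_i'(x^i)(x^i-y^i)\Big\},$$
where $x$ ranges over the strictly positive vectors with the same sum as $y$. Take a dense sequence of strictly positive share vectors, and choose in each state the best of the first $n$. Monotone convergence shows that $E^0\varphi_0(e)=\alpha$.

Note that $|u_i(s)|=o(u_i'(s))$ as $s\to0$. This follows from $u_i'(0+)=\infty$ and from $0\le u_i(s')-u_i(s)\le s'u_i'(s)$ for $s<s'$.

We claim that $\nu\cdot(x-y)\le0$ whenever $y\in Y$, $x\ge0$ has the same sum as $y$, and $x^i=0$. Otherwise, by continuity, there is a share vector $\theta$ with $\theta^i=0$ and $\theta^j>0$ for $j\ne i$ such that $\nu\cdot(\theta\sum_ke^k-e)>0$ on an open interval of values of $B_1$. Letting strictly positive shares tend to $\theta$ gives $\varphi_0(e)=\infty$ on that interval. This contradicts $\alpha<\infty$.

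Moving $x^i$ to another agent, we deduce that $\nu\cdot(x-y)\le2\max_j|\nu_j|\,x^i$ for all admissible $x$. So, for $\eta>0$, the expression in braces tends to $-\infty$ uniformly as $x^i\to0$. It therefore extends to a continuous function with values in $[-\infty,\infty)$ on the compact set of pairs $(y,x)$ with $y\in Y$, $x\ge0$ and equal sums. Consequently $\varphi_\eta$ is upper semicontinuous and bounded above.

The term with factor $\eta$ has $Q_n$--mean zero at $(e,\hat c_n)$, and it never exceeds $\eta\,\bar e\,u_i'(\underline e)$. By \eqref{vn} and the weak convergence of $Q_n$ to $P_0$,
$$\mu\cdot w\le\limsup\mu\cdot v_n\le\limsup E^{Q_n}\varphi_\eta(e)\le E^0\varphi_\eta(e)\le\alpha+\eta\,\bar e\,u_i'(\underline e).$$
Letting $\eta\to0$ gives a contradiction. Hence $(w,0)\in\overline{\cC_i}$.

\item \emph{Balancing the budgets.} Choose $(w_n',\xi_n)\in\cC_i$ with limit $(w,0)$. Apply Lemma \ref{PERT} to the allocation $e$ and a constant vector $\xi\in H$ with $\|\xi\|=\eta_0$. The resulting allocation is classical. So $\cC_i$ contains a point $(g(\xi),\xi)$, with $g(\xi)$ bounded in $\xi$. If $\xi_n\ne0$, mix $(w_n',\xi_n)$ with this point for $\xi=-\eta_0\xi_n/\|\xi_n\|$, giving the latter the weight $\|\xi_n\|/(\eta_0+\|\xi_n\|)$. The mixtures lie in $\cC_i$, have second component zero, and converge to $(w,0)$. Thus $w\in\overline{\cK_i}$.

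\item \emph{Convergence.} The sets $\cW_\epsilon$ are uniformly bounded. By Steps 3 to 5, all their limit points as $\epsilon\to0$ lie in $\cW$. Conversely, $\cW$ is compact and equals the closure of its interior. It can thus be approximated by finite sets of interior points. By Step 2, each such set lies in $\cW_\epsilon$ for small $\epsilon$. This proves part 2.\qedhere
\end{enumerate}
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Balasko, Y., and D. Cass (1989): ``The Structure of Financial Equilibrium with Exogenous Yields: The Case of Incomplete Markets,'' \emph{Econometrica}, 57, 135--162.
\item Beissner, P. (2013): ``Radner Equilibria under Ambiguous Volatility,'' Working Paper 493, Center for Mathematical Economics, Bielefeld University.
\item Beissner, P., and F. Riedel (2016): ``Knight--Walras Equilibria,'' arXiv:1605.04385.
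\item Beissner, P., and F. Riedel (2018): ``Non-Implementability of Arrow--Debreu Equilibria by Continuous Trading under Volatility Uncertainty,'' \emph{Finance and Stochastics}, 22, 603--620. Preprint: arXiv:1409.6940.
\item Beissner, P., and F. Riedel (2019): ``Equilibria under Knightian Price Uncertainty,'' \emph{Econometrica}, 87, 37--64.
\item Cass, D. (2006): ``Competitive Equilibrium with Incomplete Financial Markets,'' \emph{Journal of Mathematical Economics}, 42, 384--405.
\item Cass, D., and K. Shell (1983): ``Do Sunspots Matter?'' \emph{Journal of Political Economy}, 91, 193--227.
\item Chen, Z., and L. Epstein (2002): ``Ambiguity, Risk, and Asset Returns in Continuous Time,'' \emph{Econometrica}, 70, 1403--1443.
\item Dana, R.-A. (1993): ``Existence and Uniqueness of Equilibria When Preferences Are Additively Separable,'' \emph{Econometrica}, 61, 953--957.
\item Denis, L., M. Hu, and S. Peng (2011): ``Function Spaces and Capacity Related to a Sublinear Expectation: Application to $G$-Brownian Motion Paths,'' \emph{Potential Analysis}, 34, 139--161.
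\item Ekren, I., and J. Zhang (2016): ``Pseudo-Markovian Viscosity Solutions of Fully Nonlinear Degenerate PPDEs,'' \emph{Probability, Uncertainty and Quantitative Risk}, 1, article 6.
\item Epstein, L., and S. Ji (2013): ``Ambiguous Volatility and Asset Pricing in Continuous Time,'' \emph{Review of Financial Studies}, 26, 1740--1786.
\item Epstein, L., and T. Wang (1994): ``Intertemporal Asset Pricing under Knightian Uncertainty,'' \emph{Econometrica}, 62, 283--322.
\item Fan, K. (1953): ``Minimax Theorems,'' \emph{Proceedings of the National Academy of Sciences}, 39, 42--47.
\item Fudenberg, D., and E. Maskin (1986): ``The Folk Theorem in Repeated Games with Discounting or with Incomplete Information,'' \emph{Econometrica}, 54, 533--554.
\item Geanakoplos, J., and A. Mas-Colell (1989): ``Real Indeterminacy with Financial Assets,'' \emph{Journal of Economic Theory}, 47, 22--38.
\item Gilboa, I., and D. Schmeidler (1989): ``Maxmin Expected Utility with Non-Unique Prior,'' \emph{Journal of Mathematical Economics}, 18, 141--153.
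\item Mukerji, S., and J.-M. Tallon (2001): ``Ambiguity Aversion and Incompleteness of Financial Markets,'' \emph{Review of Economic Studies}, 68, 883--904.
\item Nutz, M., and R. van Handel (2013): ``Constructing Sublinear Expectations on Path Space,'' \emph{Stochastic Processes and their Applications}, 123, 3100--3121.
\item Peng, S. (2007): ``$G$-Expectation, $G$-Brownian Motion and Related Stochastic Calculus of It\^o Type,'' in \emph{Stochastic Analysis and Applications}, Abel Symposia 2, Springer, 541--567.
\item Revuz, D., and M. Yor (1999): \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer.
\item Song, Y. (2011): ``Some Properties on $G$-Evaluation and Its Applications to $G$-Martingale Decomposition,'' \emph{Science China Mathematics}, 54, 287--300. Numbering as in arXiv:1001.2802.
\item Tallon, J.-M. (1998): ``Do Sunspots Matter When Agents Are Choquet-Expected-Utility Maximizers?'' \emph{Journal of Economic Dynamics and Control}, 22, 357--368.
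\end{list}}

\end{document}
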